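# Resolvent Flows for Convex Functionals: Minimizers and Geodesic Rays

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kuwae, extending a theorem of Jost, proved that a bounded resolvent flow of a convex functional converges to a minimizer. We describe the flow without the boundedness hypothesis and under a weaker form of his convexity assumption, in which uniform convexity of the distance is required from one base point only. The flow from such a point converges to the nearest minimizer, or escapes sublinearly, or escapes at a positive speed determined by the infimum of the slope. In the last case, for geodesically convex lower semicontinuous functionals on complete uniformly $p$-convex spaces, it follows a unique geodesic ray from its initial point up to a sublinear error. Neither Busemann convexity nor compactness is assumed. The same holds, with a Dirac mass as base point, for displacement convex lower semicontinuous functionals on the $L^p$-Wasserstein space over a separable space of this kind. As an application, we extend the Karlsson–Margulis ergodic theorem to all complete uniformly $p$-convex spaces.

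**Keywords:** uniformly $p$-convex space; resolvent; Moreau–Yosida approximation; local slope; geodesic ray; curve of maximal slope; $L^p$-Wasserstein space; multiplicative ergodic theorem

**MSC:** Primary 53C23; Secondary 49J27, 49Q22, 37H15

## 1 Introduction

The $p$-uniformly convex spaces of Naor–Silberman [14] include CAT(0)-spaces, $L^p$-spaces with $p\ge2$, and some positively curved spaces. A convex functional $E$ on such a space $(H,d)$ can be studied through its *resolvent* $J_\tau(x)$, the minimizer of
$$F_{\tau,x}(y):=E(y)+\frac{1}{p\tau^{p-1}}d^p(x,y).\tag{1.1}$$
For complete CAT(0)-spaces, Jost [7, Theorem 3.1.1] proved that $J_\tau(x)$ converges to a minimizer of $E$ as $\tau\to\infty$, provided it is bounded along a sequence $\tau_n\to\infty$. The limit is the minimizer nearest to $x$ (see [2]). Kuwae [11, Theorem 3.46] extended the convergence to complete metric spaces, under a convexity assumption which also covers functionals convex along generalized geodesics in Wasserstein space. His theorem assumes that the flow is bounded, and its energy bounded below, along a sequence.

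Unbounded flows have been studied under curvature or compactness hypotheses. For nonexpansive dynamics, Kohlberg–Neyman [10] treated Banach spaces, and Karlsson–Margulis [8] treated uniformly convex spaces of nonpositive curvature in the sense of Busemann. Leuştean–Nicolae [12] relaxed the uniform convexity but kept Busemann's condition. For convex functions with slope bounded away from zero, Caprace–Lytchak [3], Xia [17] and Hirai–Sakabe [6] obtained a steepest direction at infinity in CAT(0) settings. Ohta [16] did so for Lipschitz convex functions on proper Gromov hyperbolic spaces.

The closest work is that of Zhang [18], who constructs a ray of steepest descent under a weak compactness hypothesis. His Remark 2.4 asserts, without proof, that such a ray also exists under the power type uniform convexity of Darvas–Lu [4]. His uniqueness proof, given for the K-energy, uses Busemann convexity, and his theorem concerns the ray rather than the convergence of a flow to it.

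We remove the boundedness hypothesis from Kuwae's theorem and weaken its convexity hypothesis to Assumption 3.1. That assumption allows any $p>1$ and any modulus of convexity, and it asks for uniform convexity from a single base point $b$. Put $q:=p/(p-1)$, $s:=\inf|\partial E|$ and $v:=s^{q-1}$. We prove that $J_\tau(b)$ converges to the nearest minimizer whenever a minimizer exists, and that in all cases
$$d(J_\sigma(b),J_\tau(b))=v|\tau-\sigma|+o(\sigma\vee\tau)\qquad(\sigma,\tau\to\infty)\tag{1.2}$$
(Theorem 3.11). Suppose that $H$ is complete and uniformly $p$-convex, $E$ is geodesically convex and lower semicontinuous, and $s>0$. Then from each $x\in H$ there is a unique geodesic ray $\xi_x$ with
$$d(J_\tau(x),\xi_x(v\tau))=o(\tau),\tag{1.3}$$
and the geodesics from $x$ to $J_\tau(x)$ converge to $\xi_x$ (Corollary 3.13). All $p$-curves of maximal slope and all iterated resolvents with divergent total time follow the same ray. No contraction property is used; its absence is a difficulty raised in the introduction of [11]. For $s=0$ a limiting ray need not exist, and the error in (1.3) cannot be improved in general (Example 3.15).

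The main new ingredient is Theorem 2.10, which shows that uniform $p$-convexity by itself implies a weak, scale invariant form of Busemann convexity. In a $p$-uniformly convex space with parameter $k$, it gives
$$d(\gamma(t),\gamma'(t))\le\Big(\frac{8p^2}{k}\Big)^{1/p}\,t\,\Big(\frac{d(\gamma(R),\gamma'(R))}{R}\Big)^{1/(2p)},\qquad 0\le t\le R,\tag{1.4}$$
for unit speed geodesics with a common origin. The linear dependence on $t$ is what produces a ray.

This estimate passes to the $L^p$-Wasserstein space over a complete separable uniformly $p$-convex space, when viewed from a Dirac mass. We thus obtain the same description, with a Dirac base point, for all proper lower semicontinuous displacement convex functionals (Theorem 4.2). Convexity along generalized geodesics, required in [11, Theorem 4.11], is not needed.

Section 2 contains the geometric estimate, and Section 3 the results on resolvent flows. Section 4 treats Wasserstein spaces. In Section 5 we derive the Karlsson–Margulis theorem in complete uniformly $p$-convex spaces.

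## 2 Uniformly $p$-convex spaces

Throughout, $p\in\,]1,\infty[$. Geodesics are minimal and have constant speed. A *ray* is an isometric embedding of $[0,\infty[$. A *modulus* is any function $K:\,]0,1]\to\,]0,\infty[$.

**Definition 2.1** ($K$-mean, uniformly $p$-convex space). For points $z,y_0,y_1$ of a metric space $H$, put $M:=\frac12(d^p(z,y_0)+d^p(z,y_1))$. A point $m$ is a *$K$-mean of $y_0,y_1$ with base $z$* if
$$d^p(z,m)\le M,\qquad d^p(y_0,y_1)\le\varepsilon M+K(\varepsilon)\big(M-d^p(z,m)\big)\quad\text{for all }\varepsilon\in\,]0,1].\tag{2.2}$$
A geodesic space is *uniformly $p$-convex* with modulus $K$ if any two points have a midpoint which is a $K$-mean for every base.

This is Kell's notion [9], written in a form that can be integrated. Indeed, suppose that $d^p(y_0,y_1)>\varepsilon M$ implies $d^p(z,m)\le(1-\delta(\varepsilon))M$. Since $d^p(y_0,y_1)\le2^pM$, (2.2) then holds with $K=2^p/\delta$.

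For a sequence of $K$-means and numbers $L_n>0$, (2.2) gives
$$M_n=O(L_n^p),\quad M_n-d^p(z_n,m_n)=o(L_n^p)\quad\Longrightarrow\quad d(y_0^n,y_1^n)=o(L_n).\tag{2.3}$$

**Example 2.4.**

(1) A geodesic space is *$p$-uniformly convex with parameter $k>0$* [11, 14] if
$$d^p(z,\gamma_t)\le(1-t)d^p(z,\gamma_0)+td^p(z,\gamma_1)-\tfrac k2t(1-t)d^p(\gamma_0,\gamma_1)\tag{2.5}$$
for all $z$, all geodesics $\gamma:[0,1]\to H$ and all $t\in[0,1]$. It is then uniformly $p$-convex with $K\equiv8/k$.

(2) A Busemann space with uniformly convex balls, as in [8], is uniformly $p$-convex for every $p>1$ [9, Corollary 5]. This includes CAT(0)-spaces and uniformly convex Banach spaces.

(3) A small closed spherical cap $C$ is $2$-uniformly convex [15]. So is the $\ell^2$-sum of countably many copies of $C\times\mathbb R$. The latter space is complete, but is neither proper, nor Gromov hyperbolic, nor a Busemann space.

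**Lemma 2.6.** *In a uniformly $p$-convex space, any points $x,y$ are joined by a unique geodesic $\gamma^{xy}:[0,1]\to H$. The map $(t,x,y)\mapsto\gamma^{xy}_t$ is continuous, and $d^p(z,\cdot)$ is convex along geodesics for every $z$.*

*Proof.* Let $(t_n,x_n,y_n)\to(t,x,y)$ and $R:=d(x,y)$. Let $\gamma^n$ and $\gamma$ be any geodesics from $x_n$ to $y_n$ and from $x$ to $y$. Let $m_n$ be the midpoint of $\gamma^n_{t_n}$ and $\gamma_t$ given by Definition 2.1. With base $y$, we get $\limsup d(y,m_n)\le(1-t)R$, so $\liminf d(x,m_n)\ge tR$. With base $x$, we have $M_n\to(tR)^p$. Hence $\gamma^n_{t_n}\to\gamma_t$ by (2.3). This proves uniqueness and continuity. Midpoints are therefore unique, and the first inequality in (2.2) gives the convexity. □

Suppose that each point $y$ is joined to a point $b$ by a unique geodesic. We write $\gamma_y:[0,d(b,y)]\to H$ for its unit speed parametrization from $b$. For $w,z\ne b$ and $r:=d(b,w)\wedge d(b,z)$, put
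$$A_b(w,z):=\sup_{0<t\le r}\frac{d(\gamma_w(t),\gamma_z(t))}{t},\qquad \eta_b(w,z):=\frac{d(w,z)-|d(b,w)-d(b,z)|}{r}.$$
Both quantities are symmetric in $w,z$, and
$$r\,\eta_b(w,z)\le d(b,w)+d(w,z)-d(b,z).\tag{2.7}$$

**Definition 2.8** (Pole). Such a point $b$ is a *pole* if there is a non-decreasing function $\Phi$ on $[0,\infty[$, with $\Phi(\eta)\to0$ as $\eta\to0$, such that
$$A_b(w,z)\le\Phi(\eta_b(w,z))\quad\text{for all }w,z\neq b.\tag{2.9}$$

**Theorem 2.10** (Weak Busemann convexity). *In a uniformly $p$-convex space with modulus $K$, every point is a pole, with*
$$\Phi(\eta):=\inf_{0<\varepsilon\le1}\big(\varepsilon+p^2K(\varepsilon)\sqrt\eta\,\big)^{1/p}.$$
*In particular, (2.5) implies (1.4).*

*Proof.* We may assume $r=d(b,w)\le R:=d(b,z)$. Write $\eta:=\eta_b(w,z)$, and set
$$f(t):=d(z,\gamma_w(t)),\qquad g(t):=f(t)-(R-t),\qquad t\in[0,r].$$
As $f$ is $1$-Lipschitz, $g$ is non-decreasing. Moreover, $g(0)=0$ and $g(r)=\eta r$. We claim that if $\eta<1$, then
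$$g(t)\le p\sqrt\eta\;t\quad\text{for all }t\in[0,r].\tag{2.11}$$
This is clear for $\eta=0$. Otherwise put $h:=\sqrt\eta$ and $T:=hr$. For $t\ge T$ we have $g(t)\le h^2r\le ht$. In particular, $f(T)\le R-(1-h)T$.

For $t\le T$, we use the convexity of $u\mapsto u^p$, the convexity of $f^p$, and $R-T\ge(1-h)R$:
$$\begin{aligned}pR^{p-1}(R-f(t))&\ge R^p-f(t)^p\ \ge\ \frac tT\big(R^p-f(T)^p\big)\\&\ge\frac tT\,p(R-T)^{p-1}(1-h)T\ \ge\ pR^{p-1}(1-h)^p\,t.\end{aligned}$$
Thus $g(t)\le(1-(1-h)^p)t\le pht$, which proves (2.11).

Now let $m$ be the midpoint of $\gamma_w(t)$ and $\gamma_z(t)$. With base $z$, (2.2) gives $d(z,m)\le R-t+g(t)$, so that $d(b,m)\ge t-g(t)$. For $\eta<1$ it follows that
$$t^p-d^p(b,m)\le pt^{p-1}g(t)\le p^2\sqrt\eta\;t^p.$$
For $\eta\ge1$ the resulting bound is trivial. With base $b$ we have $M=t^p$, and (2.2) yields
$$d^p(\gamma_w(t),\gamma_z(t))\le\big(\varepsilon+p^2K(\varepsilon)\sqrt\eta\,\big)t^p.\qquad\square$$

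**Lemma 2.12** (Construction of rays). *Let $b$ be a pole of a complete space $H$.*

*(1) Let $(u_\tau)$ be indexed by an unbounded subset of $]0,\infty[$. Suppose that $r_\tau:=d(b,u_\tau)\to\infty$ and $A_b(u_\sigma,u_\tau)\to0$ as $\sigma,\tau\to\infty$. Then $\gamma_{u_\tau}$ converges locally uniformly to a ray $\xi$ from $b$, and $d(u_\tau,\xi(r_\tau))=o(r_\tau)$.*

*(2) Two rays $\xi,\xi'$ from $b$ with $\liminf_{t\to\infty}d(\xi(t),\xi'(t))/t=0$ coincide.*

*Proof.* (1) The geodesics $\gamma_{u_\tau}$ are uniformly Cauchy on bounded intervals, so they converge to a ray $\xi$. Fixing $\sigma$ and letting $\tau\to\infty$, we get
$$d(u_\sigma,\xi(r_\sigma))\le r_\sigma\limsup_{\tau\to\infty}A_b(u_\sigma,u_\tau)=o(r_\sigma).$$
(2) Apply (2.9) to $\xi(T_n),\xi'(T_n)$, where $T_n\to\infty$ realizes the lower limit. □

## 3 Resolvent flows for convex functions

### 3.1 Resolvents

Let $(H,d)$ be complete and let $E:H\to\,]-\infty,+\infty]$ be proper and lower semicontinuous. Put $D(E):=\{E<\infty\}$ and $E^\tau(x):=\inf_HF_{\tau,x}$, with $F_{\tau,x}$ as in (1.1). The *local slope* at $x\in D(E)$ is
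$$|\partial E|(x):=\limsup_{y\to x}\frac{(E(x)-E(y))^+}{d(x,y)},$$
understood as $0$ at isolated points. We set
$$s:=\inf_{D(E)}|\partial E|,\qquad v:=s^{q-1},\qquad\text{so that}\quad v^p=sv=s^q.$$
We call $E$ *geodesically convex* if any $x,y\in D(E)$ are joined by a geodesic $\gamma$ with $E(\gamma_t)\le(1-t)E(x)+tE(y)$ for all $t\in[0,1]$.

The following assumption is in force throughout this section.

**Assumption 3.1.**

(1) For $x,y\in D(E)$ and $t\in\,]0,1[$, there is $w\in H$ with $d(x,w)\le td(x,y)$ and $E(w)\le(1-t)E(x)+tE(y)$.

(2) There is at least one *admissible* point. Here $b\in H$ is admissible if, for some modulus $K$, any $y_0,y_1\in D(E)$ have a $K$-mean $m$ with base $b$ such that $E(m)\le\frac12(E(y_0)+E(y_1))$.

**Remark 3.2.** The hypothesis of [11, Theorem 3.46] is [11, Assumption 3.21] with $\lambda\ge0$. For $z\in H$ and $x,y\in D(E)$, it provides a curve $\gamma$ from $x$ to $y$ such that, for all $\tau>0$,
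$$F_{\tau,z}(\gamma_t)\le(1-t)F_{\tau,z}(x)+tF_{\tau,z}(y)-\tfrac12\Big(\tfrac{k}{p\tau^{p-1}}+\lambda\Big)t(1-t)d^p(x,y).$$
It also requires $d(x,\gamma_t)\le td(x,y)$ when $z=x$. Letting $\tau\to\infty$ gives the convexity inequality for $E$. Multiplying by $p\tau^{p-1}$ and letting $\tau\to0$ gives (2.5) along $\gamma$. Hence Assumption 3.1 holds, and every point is admissible.

The next lemma is a standard use of Ekeland's principle; compare [18, Section 2].

**Lemma 3.3** (Growth of $E$). *We have $s<\infty$. For $x\in H$ and $\ell>s$, there is $C\in\mathbb R$ with*
$$E\ge-C-\ell\,d(x,\cdot).\tag{3.4}$$
*For $x\in D(E)$, $r\ge0$ and $\tau>0$,*
$$\inf_{d(x,y)\le r}E(y)\le E(x)-sr,\qquad E^\tau(x)\le E(x)-\frac{s^q}{q}\tau.\tag{3.5}$$
*For every $x\in H$, $E^\tau(x)$ is finite and*
$$\lim_{\tau\to\infty}E^\tau(x)/\tau=-s^q/q.\tag{3.6}$$

*Proof.* Let $B$ be a closed ball with center $x\in D(E)$ and radius $r>0$, on which $E$ is bounded below. Take $\ell$ with $\ell r>E(x)-\inf_BE$. Ekeland's principle [5] gives $y\in B$ with
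$$E(y)+\ell d(x,y)\le E(x),\qquad E(y)\le E+\ell d(y,\cdot)\ \text{ on }B.$$
Then $d(x,y)<r$, and so $|\partial E|(y)\le\ell$. Therefore $sr\le E(x)-\inf_BE$. Such balls exist by lower semicontinuity, so $s<\infty$. This also proves the first inequality in (3.5), which is trivial when the infimum is $-\infty$. Taking $r=v\tau$ gives the second.

Given $\ell>s$, choose $x_0$ with $|\partial E|(x_0)<\ell$. Letting $t\to0$ in Assumption 3.1(1) shows that $E(y)\ge E(x_0)-\ell d(x_0,y)$ for all $y$. This gives (3.4).

Finally, for $x\in H$ and $x_0\in D(E)$, (3.4), Young's inequality and (3.5) give
$$-C-\frac{\ell^q}{q}\tau\le E^\tau(x)\le E(x_0)-s^q\tau+\frac{(v\tau+d(x,x_0))^p}{p\tau^{p-1}}.$$
Divide by $\tau$, let $\tau\to\infty$, and then let $\ell\downarrow s$. □

**Proposition 3.7** (Unique existence of the resolvent). *If $b$ is admissible, then $F_{\tau,b}$ has a unique minimizer $J_\tau(b)$ for every $\tau>0$.*

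*Proof.* We follow the argument of [7, 11]. A minimizing sequence $(y_n)$ is bounded by (3.4). For the $K$-mean $m$ of $y_i,y_j$ given by admissibility,
$$E^\tau(b)\le F_{\tau,b}(m)\le\tfrac12\big(F_{\tau,b}(y_i)+F_{\tau,b}(y_j)\big)-\frac{M-d^p(b,m)}{p\tau^{p-1}}.$$
By (2.3), every minimizing sequence is Cauchy. Completeness and lower semicontinuity give existence, and uniqueness follows as well. □

### 3.2 The large time limit

**Definition 3.8** (Optimal family). A family $(u_\tau)$ in $D(E)$, indexed by an unbounded subset of $]0,\infty[$, is *optimal* if
$$d(x,u_\tau)/\tau\to v\quad\text{and}\quad E(u_\tau)/\tau\to-s^q\qquad(\tau\to\infty).$$
The choice of $x\in H$ is irrelevant. We use the same term for a sequence $(u_n)$ with times $\tau_n\to\infty$.

**Lemma 3.9.** *If $\limsup_{\tau\to\infty}F_{\tau,x}(u_\tau)/\tau\le-s^q/q$ for some $x\in H$, then $(u_\tau)$ is optimal. In particular, the following families are optimal.*

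*(1) Exact or approximate resolvents of any $x\in H$, that is, points with $F_{\tau,x}(u_\tau)\le E^\tau(x)+o(\tau)$.*

*(2) Any $p$-curve of maximal slope, that is, any locally absolutely continuous $u:[0,\infty[\,\to D(E)$ with*
$$E(u_\tau)+\int_0^\tau\Big(\tfrac1p|u'|^p(t)+\tfrac1q|\partial E|^q(u_t)\Big)dt\le E(u_0)\quad\text{for all }\tau>0.$$

*(3) Any sequence $(x_n)$ in $D(E)$ such that $x_n$ minimizes $F_{h_n,x_{n-1}}$, with times $\tau_n:=h_1+\dots+h_n\to\infty$.*

*Proof.* Put $a_\tau:=d(x,u_\tau)/\tau$. For $\ell>s$, (3.4) gives
$$F_{\tau,x}(u_\tau)/\tau\ge-C/\tau-\ell a_\tau+a_\tau^p/p.$$
Thus $a_\tau$ is eventually bounded, and each limit point $a$ satisfies $a^p/p+s^q/q\le sa$. The equality case of Young's inequality forces $a=v$. It follows that $\limsup E(u_\tau)/\tau\le-s^q$, and (3.4) gives the matching lower bound.

Case (1) follows from (3.6). In case (2), Hölder's inequality gives $F_{\tau,u_0}(u_\tau)\le E(u_0)-\tau s^q/q$. In case (3), (3.5) gives
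$$E(x_i)+\frac{d^p(x_{i-1},x_i)}{ph_i^{p-1}}\le E(x_{i-1})-\frac{s^q}{q}h_i.$$
Summing and using Hölder's inequality, we obtain $F_{\tau_n,x_0}(x_n)\le E(x_0)-\tau_ns^q/q$. □

In particular, a family is optimal as soon as $\limsup d(x,u_\tau)/\tau\le v$ and $\limsup E(u_\tau)/\tau\le-s^q$.

**Proposition 3.10** (Asymptotic uniqueness). *Any two optimal families satisfy*
$$d(u'_\sigma,u_\tau)=v|\tau-\sigma|+o(\sigma\vee\tau)\qquad(\sigma,\tau\to\infty).$$

*Proof.* Fix an admissible point $b$. We first consider optimal sequences $(u_n),(u_n')$ with the same times $\tau_n$, and show that $d(u_n,u_n')=o(\tau_n)$. This is clear if $s=0$. For $s>0$ we use a midpoint argument, as in [18, Section 4].

Let $m_n$ be the $K$-mean of $u_n,u_n'$ given by admissibility. Then $\limsup E(m_n)/\tau_n\le-s^q$. By (3.4), $\liminf d(b,m_n)/\tau_n\ge s^q/\ell$ for every $\ell>s$, so this lower limit is at least $v$. Since $M_n/\tau_n^p\to v^p$, the claim follows from (2.3).

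For the general case, it suffices by symmetry to consider sequences $\sigma_n\le\tau_n$ with $\sigma_n\to\infty$. By (3.5), there are points $w_n$ with
$$d(u'_{\sigma_n},w_n)\le v(\tau_n-\sigma_n),\qquad E(w_n)\le E(u'_{\sigma_n})-s^q(\tau_n-\sigma_n)+1.$$
By Lemma 3.9, $(w_n)$ is optimal with times $\tau_n$. Hence $d(w_n,u_{\tau_n})=o(\tau_n)$, which gives the upper bound. The lower bound follows from $d(u'_\sigma,u_\tau)\ge d(b,u_\tau)-d(b,u'_\sigma)$. □

**Theorem 3.11** (Large time limit of the resolvent flow). *Suppose that Assumption 3.1 holds, and let $b$ be admissible. Then $E(J_\tau(b))\to\inf E$ and the family $(J_\tau(b))$ is optimal. Every optimal family $(u_\tau)$ satisfies*
$$d(J_\sigma(b),u_\tau)=v|\tau-\sigma|+o(\sigma\vee\tau)\qquad(\sigma,\tau\to\infty).$$
*Exactly one of the following holds.*

*(1) $E$ has a minimizer. Then $s=0$, there is a unique minimizer nearest to $b$, and $J_\tau(b)$ converges to it.*

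*(2) $E$ has no minimizer and $s=0$. Then $d(b,J_\tau(b))\to\infty$ and $d(b,J_\tau(b))/\tau\to0$.*

*(3) $s>0$. Then $d(b,J_\tau(b))/\tau\to s^{q-1}$ and $E(J_\tau(b))/\tau\to-s^q$.*

*Case (1) occurs if and only if $E$ has a bounded minimizing sequence. In particular, it occurs if there are $x\in H$, $\tau_n\to\infty$ and a bounded sequence $(y_n)$ with $F_{\tau_n,x}(y_n)-E^{\tau_n}(x)\to0$.*

By Remark 3.2, this contains [11, Theorem 3.46]: take $x=b$ and $y_n=J_{\tau_n}(b)$.

*Proof.* For all $x\in H$ we have $\limsup_{\tau\to\infty}E^\tau(x)\le\inf E$. Hence $E(J_\tau(b))\to\inf E$, and a sequence $(y_n)$ as in the last assertion is minimizing. Optimality and the distance formula follow from Lemma 3.9 and Proposition 3.10.

The remaining argument is an adaptation of Jost's. Write $J_\tau:=J_\tau(b)$ and $r_\tau:=d(b,J_\tau)$. For $\sigma<\tau$, add the inequalities $F_{\sigma,b}(J_\sigma)\le F_{\sigma,b}(J_\tau)$ and $F_{\tau,b}(J_\tau)\le F_{\tau,b}(J_\sigma)$. This gives $r_\sigma\le r_\tau$, and the second inequality then gives $E(J_\tau)\le E(J_\sigma)$.

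Let $(y_n)$ be a bounded minimizing sequence and put $L:=\limsup d(b,y_n)$. By (3.4), $\inf E>-\infty$. Since $F_{\tau,b}(J_\tau)\le\inf E+L^p/(p\tau^{p-1})$, we have $r_\tau\le L$.

Let $m$ be the $K$-mean of $J_\sigma,J_\tau$ given by admissibility. Then $E(m)\le E(J_\sigma)$, so the minimality of $J_\sigma$ forces $d(b,m)\ge r_\sigma$. Therefore
$$M-d^p(b,m)\le\tfrac12(r_\tau^p-r_\sigma^p)\to0\qquad(\tau>\sigma\to\infty).$$
By (2.3), $J_\tau$ converges to a point $\bar b$. This point is a minimizer by lower semicontinuity, and $s\le|\partial E|(\bar b)=0$.

Taking for $(y_n)$ a constant sequence shows that $d(b,\bar b)\le d(b,y)$ for every minimizer $y$. If equality holds, the $K$-mean of $\bar b,y$ is again a minimizer, so $M-d^p(b,m)=0$ and $y=\bar b$.

If there is no minimizer, the non-decreasing function $r_\tau$ must therefore tend to infinity. The other assertions in (2) and (3) restate optimality. □

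### 3.3 Convergence to a geodesic ray

**Theorem 3.12** (Limiting ray). *In addition to Assumption 3.1, suppose that $E$ is geodesically convex, that $s>0$, and that $b$ is a pole. Then there is a unique ray $\xi_b$ from $b$ such that every optimal family satisfies*
$$d(u_\tau,\xi_b(v\tau))=o(\tau).$$
*Moreover, the unit speed geodesics from $b$ to $u_\tau$ converge locally uniformly to $\xi_b$.*

*Proof.* Fix $x_0\in D(E)$ and an optimal family $(u_\tau)$. Take indices $\sigma_n\le\tau_n$ with $\sigma_n\to\infty$. Choose a geodesic from $x_0$ to $u_{\tau_n}$ along which the convexity inequality holds, and let $w_n$ be its point with parameter $\sigma_n/\tau_n$. Then
$$\frac{d(x_0,w_n)}{\sigma_n}=\frac{d(x_0,u_{\tau_n})}{\tau_n},\qquad\frac{E(w_n)}{\sigma_n}\le\frac{|E(x_0)|}{\sigma_n}+\frac{E(u_{\tau_n})}{\tau_n}.$$
Thus $(w_n)$ is optimal with times $\sigma_n$, and Proposition 3.10 gives $d(w_n,u_{\sigma_n})=o(\sigma_n)$. Note that this error is measured at the smaller of the two times.

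Since $w_n$ lies on a geodesic from $x_0$ to $u_{\tau_n}$,
$$d(b,u_{\sigma_n})+d(u_{\sigma_n},u_{\tau_n})-d(b,u_{\tau_n})\le2d(b,x_0)+2d(w_n,u_{\sigma_n})=o(\sigma_n).$$
For large $n$, both $d(b,u_{\sigma_n})$ and $d(b,u_{\tau_n})$ exceed $v\sigma_n/2$. By (2.7) and (2.9), we conclude that $A_b(u_\sigma,u_\tau)\to0$ as $\sigma,\tau\to\infty$.

By Lemma 2.12(1), $\gamma_{u_\tau}$ converges to a ray $\xi$. As $d(b,u_\tau)/\tau\to v$, we have $d(u_\tau,\xi(v\tau))=o(\tau)$.

Let $\xi_b$ be the ray obtained in this way from the resolvent flow of an admissible point. By Proposition 3.10, $d(\xi(v\tau),\xi_b(v\tau))=o(\tau)$ along the index set of $(u_\tau)$. Lemma 2.12(2) gives $\xi=\xi_b$, and also the uniqueness. □

**Corollary 3.13.** *Let $H$ be complete and uniformly $p$-convex, and let $E$ be proper, lower semicontinuous and geodesically convex. Then Theorem 3.11 holds for every $b\in H$. If $s>0$, then the following hold.*

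*(1) From each $x\in H$ there is a unique ray $\xi_x$ with $d(J_\tau(y),\xi_x(v\tau))=o(\tau)$ for all $y\in H$. The geodesics from $x$ to $J_\tau(y)$ converge to $\xi_x$. The same holds for all the families in Lemma 3.9.*

*(2) Every ray $\xi$ satisfies $\liminf_{t\to\infty}E(\xi(t))/t\ge-s$. For $x\in D(E)$ we have $E(\xi_x(t))\le E(x)-st$, and $\xi_x$ is the only ray from $x$ with $E(\xi(t))/t\to-s$.*

*(3) If $H$ satisfies (2.5) and $x\in D(E)$, then for all $\tau>0$*
$$\Big(\frac{d(J_\tau(x),\xi_x(v\tau))}{\tau}\Big)^p\le\frac{2p}{k}\Big(\frac{E(x)-E^\tau(x)}{\tau}-\frac{s^q}{q}\Big).\tag{3.14}$$

*Proof.* Every point is admissible, and every point is a pole by Theorem 2.10. So Theorems 3.11 and 3.12 apply, and (1) follows.

(2) The lower bound follows from (3.4). At distance $t$ from $x$ on the geodesic to $J_\tau(x)$, the value of $E$ is at most
$$E(x)+t\,\frac{E(J_\tau(x))-E(x)}{d(x,J_\tau(x))}.$$
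This tends to $E(x)-st$, and lower semicontinuity gives the bound on $\xi_x$. If $\xi$ is a ray from $x$ with $E(\xi(t))/t\to-s$, then $(\xi(v\tau))$ is an optimal family for large $\tau$. Hence $\xi=\xi_x$.

(3) Put $w:=\xi_x(v\tau)$, and let $\gamma$ be the geodesic from $J_\tau(x)$ to $w$. By (2.5),
$$E^\tau(x)\le F_{\tau,x}(\gamma_t)\le(1-t)E^\tau(x)+tF_{\tau,x}(w)-\frac{k\,t(1-t)}{2p\tau^{p-1}}d^p(J_\tau(x),w).$$
Subtract $E^\tau(x)$, divide by $t$ and let $t\to0$. Since $F_{\tau,x}(w)\le E(x)-\tau s^q/q$ by (2), we obtain (3.14). □

**Example 3.15** (Sharpness). Let $p=2$.

(1) *There need not be a limiting ray when $s=0$.* On $\ell^2$, let $E(u):=\sum_n2^{-n}(u_n-1)^2$. The infimum $0$ is not attained, and $s=0$ by (3.5). Along every ray, $E\to+\infty$. The coordinates of $J_\tau(0)$ are $2^{1-n}\tau/(1+2^{1-n}\tau)\in[0,1]$, while $\|J_\tau(0)\|\to\infty$. So the directions $J_\tau(0)/\|J_\tau(0)\|$ tend weakly to $0$ and have no strong limit point as $\tau\to\infty$.

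(2) *The error $o(\tau)$ cannot be improved.* Let $\epsilon:\mathbb R\to\,]0,1]$ be continuous and non-increasing, with limit $0$ at $+\infty$. On $\mathbb R^2$, let $E(a,c):=-a-\int_0^c\epsilon$. Then $s=1$ and $\xi_0(t)=(t,0)$. We have $J_\tau(0)=(\tau,c_\tau)$ with $c_\tau=\tau\epsilon(c_\tau)\le\tau$. Hence $d(J_\tau(0),\xi_0(\tau))\ge\tau\epsilon(\tau)$.

## 4 $L^p$-Wasserstein space over a uniformly $p$-convex space

Let $Y$ be complete, separable and uniformly $p$-convex with modulus $K$. Let $(\mathcal P^p(Y),W)$ be its $L^p$-Wasserstein space. This space is complete, and a subset is relatively compact if and only if it is tight and has uniformly integrable $p$-th moments [1, Proposition 7.1.5]. Already for $Y=\mathbb R^2$ its geodesics are not unique, so it is neither uniformly $p$-convex nor a Busemann space.

For $\pi\in\mathcal P^p(Y\times Y)$, let $\pi_t$ be the image of $\pi$ under $(x,y)\mapsto\gamma^{xy}_t$. If $\pi$ is an optimal coupling, then $(\pi_t)$ is a geodesic. We call $E$ *displacement convex* if any $\mu,\nu\in D(E)$ have an optimal coupling $\pi$ with $E(\pi_t)\le(1-t)E(\mu)+tE(\nu)$ for all $t\in[0,1]$.

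We shall lift triangles to the space $L^p(\pi;Y)$ of $p$-integrable Borel maps $Y\times Y\to Y$, taken modulo $\pi$-null sets. By Lemma 2.6, pointwise geodesics are measurable, and they are geodesics of $L^p(\pi;Y)$. Integrating (2.2) shows that this space is uniformly $p$-convex with modulus $K$.

We denote the two coordinate maps by $X,Z$, and we identify $b\in Y$ with a constant map. The map sending an element of $L^p(\pi;Y)$ to its law is $1$-Lipschitz and preserves the distance from $b$. If $\pi$ is optimal, it also preserves the distance between $X$ and $Z$.

**Lemma 4.1.** *Every Dirac mass $\delta_b$ is a pole of $\mathcal P^p(Y)$. It is admissible for every displacement convex functional.*

*Proof.* Suppose that $\mu$ lies at parameter $t$ on a geodesic from $\delta_b$ to $\nu$, and let $\pi$ be an optimal coupling of $\mu,\nu$. In $L^p(\pi;Y)$ we have $d(b,X)+d(X,Z)=d(b,Z)$. Lemma 2.6 then gives $X=\gamma^{bZ}_t$ almost everywhere, so $\mu$ is the image of $\nu$ under $y\mapsto\gamma_t^{by}$. Thus geodesics from $\delta_b$ are unique, and they are the laws of geodesics from the constant map $b$.

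Now let $\mu,\nu\ne\delta_b$ be arbitrary, with an optimal coupling $\pi$. Theorem 2.10 in $L^p(\pi;Y)$ gives
$$A_{\delta_b}(\mu,\nu)\le A_b(X,Z)\le\Phi(\eta_b(X,Z))=\Phi(\eta_{\delta_b}(\mu,\nu)).$$
Finally, for any optimal $\pi$, the measure $\pi_{1/2}$ is the law of the midpoint of $X,Z$. All distances occurring in (2.2) with base $b$ are preserved on passing to laws. So $\pi_{1/2}$ is a $K$-mean of the two marginals with base $\delta_b$. □

**Theorem 4.2.** *Let $E$ be a proper, lower semicontinuous, displacement convex functional on $\mathcal P^p(Y)$, and let $b\in Y$.*

*(1) Theorem 3.11 holds with base point $\delta_b$. In particular, $E$ has a minimizer if and only if it has a bounded minimizing sequence.*

*(2) If $s>0$, there is a unique ray $\xi_b$ from $\delta_b$ such that $W(u_\tau,\xi_b(v\tau))=o(\tau)$ for every optimal family. This includes the families of Lemma 3.9 from arbitrary initial measures.*

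*(3) If $s>0$, then from each $\mu\in D(E)$ there is a ray $\xi$ with $E(\xi(t))\le E(\mu)-st$ for all $t\ge0$. Any such ray satisfies $W(u_\tau,\xi(v\tau))=o(\tau)$ for every optimal family.*

*Proof.* Parts (1) and (2) follow from Lemma 4.1 and Theorems 3.11 and 3.12.

For (3), put $\nu_n:=J_n(\delta_b)$, $R_n:=W(\mu,\nu_n)$ and $a:=W(\delta_b,\mu)$. Then $R_n\to\infty$. Let $\pi^n$ be an optimal coupling of $\mu,\nu_n$ along which the convexity inequality holds. Put $\beta_n(t):=\pi^n_{(t/R_n)\wedge1}$. We claim that $\{\beta_n(t)\}_n$ is relatively compact for each $t>0$.

Fix $T>t+a$, and let $n$ be so large that $R_n\ge T+a$. In $L^p(\pi^n;Y)$, let $V_n$ be the point at distance $T$ from $b$ on the geodesic to $Z$. Its law is $\gamma_{\nu_n}(T)$, which converges to $\xi_b(T)$ by Theorem 3.12. We have
$$r_n:=d(X,V_n)\in[T-a,T+a],\qquad d(X,V_n)+d(V_n,Z)-d(X,Z)\le2a.$$
Let $\rho^n$ be the law of $(X,V_n)$. Theorem 2.10, applied at the point $X$, together with (2.7) gives
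$$W\big(\beta_n(t),\rho^n_{t/r_n}\big)\le t\,\Phi\Big(\frac{2a}{T-a}\Big).$$

Both marginals of $\rho^n$ converge in $\mathcal P^p(Y)$. So $\{\rho^n\}$ is tight with uniformly integrable $p$-th moments, and hence relatively compact. The map $(\theta,\rho)\mapsto\rho_\theta$ from $[0,1]\times\mathcal P^p(Y\times Y)$ to $\mathcal P^p(Y)$ is continuous, by Lemma 2.6 and the bound $d^p(b,\gamma_\theta^{xy})\le d^p(b,x)+d^p(b,y)$. Thus $\{\beta_n(t)\}$ lies within distance $t\Phi(2a/(T-a))$ of a compact set. Letting $T\to\infty$ shows that it is totally bounded, which proves the claim.

By the Arzelà–Ascoli theorem, a subsequence of $(\beta_n)$ converges to a ray $\xi$ from $\mu$. For $t\le R_n$,
$$E(\beta_n(t))\le E(\mu)+t\,\frac{E(\nu_n)-E(\mu)}{R_n},$$
and the right-hand side tends to $E(\mu)-st$. Lower semicontinuity gives the required bound. For any ray with this bound, $(\xi(v\tau))$ is optimal by Lemma 3.9, and Proposition 3.10 applies. □

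**Remark 4.3.**

(1) Let $Y$ be a separable uniformly convex Banach space, $b=0$ and $s>0$. Rays from $\delta_0$ are given by dilations. So Theorem 4.2(2) says that the images of $u_\tau$ under $y\mapsto y/\tau$ converge in $\mathcal P^p(Y)$ to the measure $\xi_0(v)$. This asymptotic velocity distribution depends neither on the initial measure nor on the choice of evolution in Lemma 3.9.

(2) At non-admissible points we do not assert that the resolvent exists or is unique. Approximate resolvents always exist, and the theorem applies to them.

(3) For $p=2$ and a Hilbert space $Y$, the existence criterion in Theorem 4.2(1) also follows from Naldi–Savaré [13]. The limit of geodesics used in part (3) is analogous to the co-rays constructed by Zhu–Li–Cui [19] for locally compact $Y$.

## 5 A multiplicative ergodic theorem

Let $T$ be an ergodic measure preserving transformation of a probability space $\Omega$. Let $b\in D\subset H$, and let $\varphi_\omega:D\to D$, $\omega\in\Omega$, be $1$-Lipschitz maps. Put
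$$y_n(\omega):=\varphi_\omega\circ\varphi_{T\omega}\circ\dots\circ\varphi_{T^{n-1}\omega}(b),\qquad a(n,\omega):=d(b,y_n(\omega)).$$
Assume that each $a(n,\cdot)$ is measurable and that $a(1,\cdot)$ is integrable. For $j\le n$ we have $d(y_j(\omega),y_n(\omega))\le a(n-j,T^j\omega)$, so $a$ is a subadditive cocycle. By Kingman's theorem, $a(n,\omega)/n$ converges almost surely to a constant $\alpha$.

Karlsson and Margulis [8] proved the following result when $H$ is also a Busemann space. We keep their ergodic lemma and replace the geometric part of their argument by Theorem 2.10.

**Theorem 5.1.** *Let $H$ be complete and uniformly $p$-convex, and suppose that $\alpha>0$. For almost every $\omega$, there is a unique ray $\xi_\omega$ from $b$ with $d(y_n(\omega),\xi_\omega(\alpha n))=o(n)$.*

*Proof.* By [8, Proposition 4.2], almost every $\omega$ has the following property. For each $\varepsilon>0$, there are $N$ and infinitely many $n$ such that
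$$a(n,\omega)-a(n-j,T^j\omega)\ge(\alpha-\varepsilon)j\quad\text{for all }N\le j\le n.$$
Fix such an $\omega$ for which also $a(n,\omega)/n\to\alpha$, and take $\varepsilon<\alpha$. Enlarge $N$ so that $|a(j,\omega)-\alpha j|\le\varepsilon j$ for $j\ge N$. For each of the above $n$ and for $N\le j\le n$,
$$d(b,y_j)+d(y_j,y_n)-d(b,y_n)\le2\varepsilon j.$$
By (2.7) and Theorem 2.10, $A_b(y_j,y_n)\le\Phi(2\varepsilon/(\alpha-\varepsilon))$.

Given $i,j\ge N$, choose such an $n\ge i\vee j$ with $d(b,y_n)\ge d(b,y_i)\vee d(b,y_j)$. The triangle inequality gives
$$A_b(y_i,y_j)\le2\Phi\big(2\varepsilon/(\alpha-\varepsilon)\big).$$
Hence $A_b(y_i,y_j)\to0$ as $i,j\to\infty$, and Lemma 2.12 completes the proof. □

## References

[1] L. Ambrosio, N. Gigli and G. Savaré, *Gradient flows in metric spaces and in the space of probability measures*, 2nd ed., Birkhäuser, Basel, 2008.

[2] M. Bačák, *Convex analysis and optimization in Hadamard spaces*, De Gruyter, Berlin, 2014.

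[3] P.-E. Caprace and A. Lytchak, *At infinity of finite-dimensional CAT(0) spaces*, Math. Ann. **346** (2010), 1–21.

[4] T. Darvas and C. H. Lu, *Geodesic stability, the space of rays, and uniform convexity in Mabuchi geometry*, Geom. Topol. **24** (2020), 1907–1967.

[5] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[6] H. Hirai and K. Sakabe, *Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems*, Proc. FOCS 2024, 2387–2402.

[7] J. Jost, *Nonpositive curvature: geometric and analytic aspects*, Birkhäuser, Basel, 1997.

[8] A. Karlsson and G. A. Margulis, *A multiplicative ergodic theorem and nonpositively curved spaces*, Comm. Math. Phys. **208** (1999), 107–123.

[9] M. Kell, *Uniformly convex metric spaces*, arXiv:1406.3215.

[10] E. Kohlberg and A. Neyman, *Asymptotic behavior of nonexpansive mappings in normed linear spaces*, Israel J. Math. **38** (1981), 269–275.

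[11] K. Kuwae, *Resolvent flows for convex functionals and $p$-harmonic maps*, Anal. Geom. Metr. Spaces **3** (2015), 46–72.

[12] L. Leuştean and A. Nicolae, *A note on an ergodic theorem in weakly uniformly convex geodesic spaces*, arXiv:1411.1095.

[13] E. Naldi and G. Savaré, *Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals*, arXiv:2104.06121.

[14] A. Naor and L. Silberman, *Poincaré inequalities, embeddings, and wild groups*, Compos. Math. **147** (2011), 1546–1572.

[15] S.-I. Ohta, *Convexities of metric spaces*, Geom. Dedicata **125** (2007), 225–250.

[16] S.-I. Ohta, *Discrete-time gradient flows for unbounded convex functions on Gromov hyperbolic spaces*, arXiv:2503.19652.

[17] M. Xia, *On sharp lower bounds for Calabi type functionals and destabilizing properties of gradient flows*, arXiv:1901.07889.

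[18] K. Zhang, *The optimal destabilizing ray of K-energy*, arXiv:2612.02007.

[19] G. Zhu, W.-L. Li and X. Cui, *Busemann functions on the Wasserstein space*, arXiv:1905.05544.
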